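# What Impute-then-Test Learns: A Graphical Criterion for Conditional Independence after Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from incomplete data often imputes once and runs every conditional independence (CI) test on the completed file. When a variable influences its own missingness, this can create false dependences. We determine which ones it creates. For finite-valued variables, each complete, missing at random (MAR) or self-masked, we give a sound and complete graphical criterion for a CI statement to survive imputation. The criterion applies to every imputer that is consistent under MAR. Bias spreads from a self-masked variable through the incomplete variables connected to it, including those missing completely at random. The affected variables behave as if they were hidden and replaced by common effects of their Markov boundary. In a connected graph with every column incomplete, one self-masked variable can therefore destroy all conditional independences, and it does so generically once the variables take enough values. We also characterize the graphs for which imputation is harmless, and find the order of the spurious dependence in the missing rate. On sparse random DAGs with a fraction $f$ of columns incomplete, the number of inseparable pairs jumps from nearly linear to quadratic at mean degree $\arccos(\sqrt f)/\sqrt{f(1-f)}$.

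## 1 Introduction

Constraint-based algorithms such as PC and FCI see a distribution only through its conditional independences (Spirtes et al., 2000). If the data have been imputed, they see the independences of the completed distribution. Robinson and Lall (2026) show that a consistent test eventually rejects a true null whenever imputation makes the test variables conditionally dependent. Their Proposition 1 assumes this dependence, as its condition (b), and they derive it in a three-variable example. Their PC procedure caches one set of imputations for all queries, and their experiments mix self-masked columns with MAR columns.

This design raises a structural question: *which independences of the true graph survive a cached imputation?* One might expect damage only in queries that involve a self-masked variable. We show that it reaches much further, and that its extent can be read from the graph.

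We make three contributions.

1. **A complete criterion.** A CI statement survives for all parameters if and only if a $d$-separation holds in an augmented graph (Theorem 2). This decides condition (b) for any query, any DAG and any number of incomplete variables in our model.
2. **The graph that is learned.** The completed law is generically faithful to an explicit DAG with hidden variables (Corollary 3). This yields a necessary and sufficient condition for imputation to preserve the true graph's independences (Corollary 4).
3. **The extent and size of the error.** We locate a sharp threshold on random DAGs (Theorem 5). We also bound the order of each spurious dependence in the missing rate, with a matching lower bound when every incomplete column is self-masked (Proposition 6).

## 2 Background and Related Work

**Deletion in causal discovery.** Strobl et al. (2018) and Tu et al. (2019) analyze the graph returned after test-wise deletion. Deletion conditions on missingness indicators, so $d$-separation in a missingness graph describes it directly (Mohan and Pearl, 2021). Imputation is a nonlinear transformation of the observed law, and that argument does not apply to it.

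**Validity of imputation.** Witte et al. (2022) study multiple imputation within PC under MAR and examine other mechanisms by simulation. Mathur et al. (2026) characterize graphically when MAR holds. Thoemmes and Rose (2014) show that auxiliary variables can increase the bias of an estimate. Our question begins where MAR fails, and asks what structure remains. To our knowledge, no criterion for this was available.

**The MAR counterpart.** Every observed law on a finite space has a MAR explanation (Gill et al., 1997; Molenberghs et al., 2008). Näf et al. (2024) note that MAR identifies the one-variable conditionals used by chained equations. Proposition 1 collects these known facts. The counterpart solves algebraic equations whose degree is large even for two variables (Hoşten and Sullivant, 2010), so our proofs must avoid solving them.

## 3 Method

**Problem setting.** Let $G$ be a DAG on $V$, and let $X=(X_j)_{j\in V}$ be finite-valued with a strictly positive law $P$ that factorizes according to $G$. The variables in $M\subseteq V$ are incomplete, and those in $O=V\setminus M$ are always observed. A subset $S\subseteq M$ is *self-masked*.

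Given $X$, each entry $j\in M$ is masked independently with probability $m_j\in[0,1)$. This probability is a function of a specified set of *drivers* $D_j\subseteq O$, and also of $X_j$ if $j\in S$. A variable in $M\setminus S$ without drivers is missing completely at random (MCAR).

The *parameters* are the conditional probability tables of $P$ and the tables of the $m_j$. A property holds *generically* if it holds outside a Lebesgue-null set of parameters.

**The completed law.** For $J\subseteq M$, put
$$\mu_J=\prod_{j\in J}m_j\prod_{j\in M\setminus J}(1-m_j),\qquad q_J(x_{-J})=\sum_{x_J}P(x)\mu_J(x).$$
The tables $q_J$ form the observed law. Let $\tilde P$ maximize the ignorable log-likelihood
$$\sum_J\sum_{x_{-J}}q_J(x_{-J})\log Q(x_{-J})$$
over all laws $Q$. We call $\tilde P$ the *completed law*.

To decide whether $X_A\perp\!\!\!\perp X_B\mid X_C$ holds under $\tilde P$, for disjoint $A,B,C$, proceed as follows.

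**Step 1: Find the tainted blocks.** The moral graph joins two vertices if they are adjacent in $G$ or share a child. A *block* is a connected component of the subgraph that it induces on $M$. A block, and each of its vertices, is *tainted* if the block meets $S$.

**Step 2: Form their closures.** The boundary $\partial K$ of a block $K$ consists of its moral neighbors outside $K$ and the drivers of its members. Thus $\partial K\subseteq O$. Put $\bar K=K\cup\partial K$.

**Step 3: Add sinks.** For each tainted block $K$ that meets $A\cup B\cup C$, add to $G$ a new vertex $\sigma_K$, called its *sink*, with parent set $\bar K$. The query is *protected* if $A$ and $B$ are $d$-separated in this graph by $C$ together with the added sinks.

## 4 Theoretical Foundations and Guarantees

All proofs appear in the appendices.

**Proposition 1 (The limit of imputation).** *The completed law is unique, positive and analytic in the parameters. Suppose an imputer's completed empirical distribution is consistent under every positive law and every MAR mechanism with positive complete-case probabilities. Then in our model it converges to $\tilde P$. The law $\tilde P$ is also a population fixed point of chained equations with saturated conditional models.*

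**Theorem 2 (Survival criterion).** *Fix $G$, $M$, $S$, the drivers, and a query $(A,B\mid C)$.*

*(i) If the query is protected, then $X_A\perp\!\!\!\perp X_B\mid X_C$ under $\tilde P$, for all state spaces and parameters.*

*(ii) If it is not protected, and every variable takes at least 32 values, then this independence generically fails under $\tilde P$.*

**Proof sketch.** The ratio $\tilde P/P$ has one factor per tainted block, which gives (i). For (ii), we reduce a connecting walk to one problem per block. Within a block we build a tree of noisy logic gates and differentiate $\tilde P$ in the strength of self-masking. As the noise vanishes, the derivative becomes a rational function of the missing rates. One term of the resulting log odds ratio has an irreducible pole that involves every rate in the tree, and we show that the other terms cannot cancel it.

The criterion can be expressed by one graph for all queries. The *imputation graph* $G^*$ is obtained from $G$ by declaring every tainted vertex hidden and adding a visible copy of it. The copies of a block $K$ form a complete DAG, and every vertex of $\partial K$ is a parent of each copy.

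**Corollary 3 (The learned graph).** *If every variable takes at least 32 values, then generically the independences of $\tilde P$ are exactly the $d$-separations among the visible vertices of $G^*$. In particular, if $G$ is connected, $M=V$ and $S\neq\emptyset$, then generically $\tilde P$ has no nontrivial conditional independence.*

**Corollary 4 (Harmless imputation).** *Every $d$-separation of $G$ survives, for all state spaces and parameters, if and only if $G$ is Markov equivalent to a DAG in which each tainted block $K$ is a clique and every vertex of $\partial K$ is a parent of every vertex of $K$.*

For example, suppose the only incomplete variable is self-masked and has no drivers. Imputation is then harmless exactly when that variable is childless in some DAG equivalent to $G$.

Call a pair *inseparable* if no conditioning set gives a protected query for it. In the setting of Corollary 3, PC with a CI oracle for $\tilde P$ retains every inseparable pair.

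**Theorem 5 (Threshold on random DAGs).** *Let $G$ be an Erdős–Rényi DAG on $p$ vertices with edge probability $c/p$. Let each variable be incomplete independently with probability $f\in(0,1)$, without drivers. Let $S$ be a uniformly random subset of $M$ whose size tends to infinity, however slowly. Put*
$$c^*(f)=\frac{\arccos\sqrt f}{\sqrt{f(1-f)}}.$$
*With probability tending to one, the number of inseparable pairs is $O(p\log^2p)$ if $c<c^*(f)$, and $\Theta(p^2)$ if $c>c^*(f)$.*

Conditional independence means that all $2\times2$ minors of the tables $\tilde P(x_A,x_B,x_C)$, with $x_C$ fixed, vanish. For an unprotected query, let $d$ be the smallest size of a set $M'\subseteq M$ such that the query remains unprotected when only $M'$ is incomplete.

**Proposition 6 (Size of the dependence).** *Replace every $m_j$ by $\rho m_j$ and let $\rho\to0$. All these minors are $O(\rho^d)$. If $S=M$ and every variable takes at least 32 values, then generically some minor has exact order $\rho^d$.*

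**Scope.** These are population statements about unrestricted imputation models. They do not cover linear imputers, continuous variables, or masks driven by other incomplete variables. We do not prove that chained equations have a unique fixed point. The number 32 comes from our construction, and we leave open whether binary variables suffice in Theorem 2(ii).

**Theoretical contribution.** The main new result is Theorem 2(ii). Passing from one example to generic dependence follows Meek (1995). Differentiating an ignorable fit in the degree of nonignorability is the idea of local sensitivity analysis (Troxel et al., 2004). The new ingredient is the construction showing that this derivative does not cancel, however far apart the self-masked variable and the query lie in a block.

## 5 Examples

**A harmless column becomes harmful.** Take $Y\to X\to Z$ and $X\to U$, with $X$ MCAR and $U$ self-masked. The query $Y\perp\!\!\!\perp Z\mid X$ contains no self-masked variable, and imputing from $(X,Y,Z)$ alone preserves it. A cached imputation from all four columns has the tainted block $\{X,U\}$, whose sink connects $Y$ and $Z$. Caching therefore creates a dependence, here with $d=2$.

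**A collider disappears.** Take $X\to Z\leftarrow Y$, with only $X$ incomplete and self-masked. Since $Y\in\partial\{X\}$, the imputed $X$ generically depends on $Y$ even marginally. The v-structure is lost.

**Benchmark sparsity.** The random graphs of Robinson and Lall have mean degrees $2.25$, $3.8$ and $4.35$, with incomplete fractions $0.3$, $0.3$ and $0.27$. The corresponding thresholds are about $2.16$, $2.16$ and $2.33$. Their graphs are small and their imputer is linear, so Theorem 5 does not predict their results. The comparison does show that the threshold lies at ordinary levels of sparsity.

## 6 Discussion and Conclusion

Whether a column is safe to impute depends on its whole block. Once a block contains one self-masked variable, none of its imputed members acts as a cause of anything outside it in $G^*$.

This loss comes from imputation. When there are no drivers, test-wise deletion multiplies a query's marginal law by positive one-variable factors, so it preserves every CI statement. The true equivalence class is then identifiable even when impute-then-test returns the complete graph. Proposition 6 limits the practical reach of the effect, since dependences transmitted through many incomplete variables are weak at low missing rates.

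# Appendices

## A Proofs of Proposition 1 and Theorem 2(i)

### A.1 Proof of Proposition 1

Subtract $\sum_xQ(x)$ from the log-likelihood and maximize over positive arrays $Q$. Since $q_\emptyset>0$, the objective has negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. Its unique critical point solves
$$\sum_J\frac{q_J(x_{-J})}{Q(x_{-J})}=1\quad\text{for all }x.$$
Multiplying by $Q(x)$ and summing shows that $Q$ has mass one, so $Q=\tilde P$. The implicit function theorem gives analyticity, including at parameters where some $m_j=0$.

The functions $\tilde\mu_J=q_J(x_{-J})/\tilde P(x_{-J})$ sum to one and depend only on the observed entries. They form a MAR mechanism under which $\tilde P$ produces the same observed law. An imputer consistent in that model therefore converges to $\tilde P$ in ours.

Under this mechanism, the probability $\sum_{J\ni j}\tilde\mu_J$ of masking $j$ does not depend on $x_j$. The conditional fitted on rows with $j$ observed is thus $\tilde P(x_j\mid x_{-j})$. Redrawing missing entries from it preserves the completed law in every pattern. ∎

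### A.2 Factorization

Write $g=\tilde P/P$ and $E_J=\mathbb E_P[\,\cdot\mid X_{-J}]$. Then $g$ is the unique positive solution of
$$\sum_J\frac{E_J\mu_J}{E_Jg}=1.\tag{1}$$
This is a separate system for each value of $X_O$, with a unique positive solution for each. Multiplying by $g$ and averaging gives $\mathbb E_P[g\mid X_O]=1$.

**Lemma 7.** *Suppose the incomplete variables split into groups that are independent given $X_O$, and that each group's mask probabilities depend only on that group and $X_O$. Then $g=\prod_Kg_K$, where $g_K$ solves (1) when only group $K$ is masked.*

*Proof.* Fix $X_O$. Both $\mu_J$ and $\prod_Kg_K$ are products over groups, and $E_J$ acts on such products factor by factor. The left side of (1) is therefore a product of sums, each equal to one. ∎

### A.3 Proof of Theorem 2(i)

The law $P$ factorizes over the moral graph, so the blocks are independent given $X_O$. The conditional law and masks of $K$ depend on $X_O$ only through $X_{\partial K}$. Lemma 7 gives
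$$\tilde P=P\prod_Kg_K(x_{\bar K}),\qquad \mathbb E_P[g_K\mid X_O]=1.\tag{2}$$
For an untainted block, $\mu_J$ is a function of $X_O$, so $g_K=1$.

Factors of blocks disjoint from $A\cup B\cup C$ integrate out. Give each remaining sink a binary value, with $\Pr(\sigma_K=1\mid x)$ proportional to $g_K$. The $\tilde P$-marginal of the query is then its law in the augmented Bayesian network given that all sinks equal one. Soundness of $d$-separation finishes the proof. ∎

## B Proof of Theorem 2(ii)

The minors are analytic on a connected parameter set, so one example of dependence suffices. By continuity, the example may have some $m_j=0$.

It may also use smaller state spaces. If a value is split uniformly at random into several values, and the masks ignore the split, then the same $g$ solves (1) and the dependence persists. We construct an example in which every variable consists of at most five bits.

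### Step 1: Choose a walk

Call the vertices of $C$ and the sinks *conditioned*. A walk, in which vertices may repeat, is *active* if its colliders are exactly its occurrences of conditioned vertices. Two sets are $d$-connected if and only if an active walk joins them (Shachter, 1998).

Among active walks from $A$ to $B$, choose one with the fewest sink visits, then the fewest edges, then the most endpoints in $M$. Call its endpoints $a$ and $b$. If it contains $u\to\sigma_K\leftarrow v$, call $K$ *used* and call these occurrences $u,v$ its *ports*, with $u$ on the side of $a$. The walk has four properties.

**(W1)** *Each sink occurs at most once, and each other vertex at most twice.*

Otherwise two occurrences of a vertex are entered in the same way, with or without an arrowhead, and the portion between them can be removed.

**(W2)** *A vertex of a used block can occur only as one of its ports, and only at an end of the walk.*

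The port $u$ is the first unconditioned occurrence in $\bar K$, since an earlier one could be joined directly to $\sigma_K$. Suppose $k\in K$ occurs before $\sigma_K$ but is not first on the walk. Its predecessor lies in $\bar K$ and precedes $u$, so it is a conditioned collider. The vertex before that is unconditioned and shares a child with $k$, so it also lies in $\bar K$. This is a contradiction. Hence $k$ is first, and it is then $u$. The other side is symmetric.

**(W3)** *A used block meets $C$ or contains one of its ports.*

Otherwise it contains, say, $a'\in A$. Starting with $a'\to\sigma_K$ either shortens the walk or replaces an endpoint in $O$ by one in $M$.

**(W4)** *If $u=a\in K$, then $v$ is not a parent of $a$, and they have no common child in $C$.*

Either configuration would let the walk bypass $\sigma_K$. The symmetric statement holds for $b$.

### Step 2: Choose the masked vertices

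For each used block $K$, fix $s\in K\cap S$. Say that $t\in K$ is *attached* to a port if the port is a moral neighbor or a driver of $t$.

We choose a morally connected set $T\subseteq K$ containing $s$, and a vertex $w\in T$. Each port outside $T$ will have an attached vertex in $T$. Up to exchanging the two sides, one of the following will hold:

- **Case I.** Both ports are outside $T$, and $w\in C$.
- **Case II.** $u=a=w$, $v\notin T$, and $T\cap C=\emptyset$.
- **Case III.** $u=a\in T$, $v\notin T$, $w\in C$, and $T$ is an induced path of the moral graph.

If neither port lies in $K$, take $T=K$. By (W3), Case I applies.

Otherwise let $u=a\in K$. If also $v\in K$, name the sides so that $a$ is at least as close to $s$ as $v$ is, within the moral graph on $K$. Let $T_0$ be a shortest path in $K\setminus\{v\}$ from $s$ to a vertex attached to $v$. Let $T_1$ be a shortest path in $K$ from $s$ to $a$; it avoids $v$.

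If $a\in T_0$, take $T=T_0$, which gives Case II or III. If $a\notin T_0$ and $(T_0\cup T_1)\setminus\{a\}$ meets $C$, take this set, which gives Case I. In the remaining situation, $T=T_0\cup T_1$ gives Case II.

Set $m_j=0$ outside the chosen sets $T$.

### Step 3: Reduce to one block

Give a *walk bit* to every occurrence of a vertex of $G$ on the walk, except an endpoint that lies in some $T$. By (W2), no walk bit is ever masked. A bit with no parent on the walk is uniform. Any other bit is the parity of its parents on the walk, flipped with probability $1/3$. We condition the walk bits stored in $C$ to be zero.

For each used block, Step 4 adds further bits $z$, stored in $T$ and at children of $T$. Their law and masks depend on the rest of the construction only through the walk bits $y_u,y_v$ of the ports outside $T$. We will specify values for those of these bits that are stored in $C$.

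In Case I, let $F_K(y_u,y_v)$ be the completed probability of the specified values, given the port bits. In Cases II and III, let $y_u$ instead label two chosen values of $X_a$, and include that value in the event.

By Lemma 7, the completed table of the two end labels, at the specified value of $X_C$, is a positive multiple of a product of $2\times2$ matrices. Each used block contributes $F_K$. Each other link between consecutive unconditioned occurrences, whether direct or through a conditioned collider, contributes
$$\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
If every $\det F_K\neq0$, this table has rank two, so $X_a$ and $X_b$ are dependent given $X_C$. It remains to arrange $\det F_K\ne0$ for one block.

### Step 4: Build a network of gates

The edges of $G$ with tail in $T$ form a connected graph on $T$ and its children. Choose a subtree $H$ that contains $T$ and has no leaf outside $T$. Each vertex of $H\setminus T$ then has at least two parents and no children in $H$. Let $R$ consist of $w$ and its ancestors in $H$, and put $L=|H|+1$.

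Store a bit $z_k$ at each $k\in H$. To say that a bit *prefers* a value at *cost* $\ell$ means that it takes the other value with conditional probability $\varepsilon^\ell$. Use these rules:

- A root in $R$ prefers $0$ at cost $L$. Any other root prefers $0$ at cost $1$.
- A non-root in $R$ prefers the AND of its parents at cost $L^3$.
- Any other non-root prefers the parity of its parents at cost $L^3$.

The rules of cost $L^3$ are *gates*. Let $x$ be the configuration that satisfies all gates, with the roots in $R$ equal to $1$ and the other roots equal to $0$. The extra bits introduced below are $0$ in $x$. We condition the bits stored in $C$ to agree with $x$.

**Ports outside $T$.** Each such port acts on an attached vertex $t\in T$, its *anchor*. If the port shares a child in $T$ with an attached vertex, take that child as anchor. One of the following rules then applies, where $y$ is the port's bit.

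- *The port is a driver of $t$.* When $y=0$, set $m_t=0$.
- *The port is a parent of $t$.* When $y=0$, replace the rule for $z_t$ by a preference for $x_t$ at cost $\Lambda$.
- *The port is a child of $t$, or shares with $t$ a child outside $T$.* At that child, store an extra bit for each bit of $t$. When $y=0$, it prefers the indicator that the corresponding bit of $t$ differs from its value in $x$, at cost $\Lambda$. When $y=1$, it is a gate preferring $0$.

Here $\Lambda$ exceeds the sum of all costs of the other kinds.

**The port inside $T$.** In Case II, the label is $y_u=z_a$.

In Case III, the members of $T$ involved in any gate of $H$ form a moral clique. They are therefore two consecutive vertices of the induced path, and each consecutive pair has exactly one gate. Give $a$ an extra *release bit*, which prefers $0$ at cost $L^2$. When it equals $1$, remove the gate linking $a$ to its neighbor toward $w$. The output $k$ of that gate then prefers $0$ at cost $L$ if $k\in R$, and prefers $x_k$ at cost $1$ otherwise. This is allowed because $k$ is $a$ or a child of $a$. The labels $y_u=1,0$ denote $z_a=x_a$ with release bit $0,1$, respectively.

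The resulting law is positive and factorizes according to $G$. A vertex stores bits for at most one block, since its parents in $M$ all lie in one block. It stores at most two walk bits, one bit of $H$, and two extra bits.

### Step 5: Differentiate and remove the noise

Put $\phi=\mathbf 1\{z_s=x_s\}$. Subject to the driver rule, set
$$m_s=\rho_s(1+\delta\phi),\qquad m_t=\rho_t\quad(t\in T\setminus\{s\}),$$
with $\sum_t\rho_t<1/2$ and $|\delta|<1$.

Fix the port bits. At $\delta=0$ the $\mu_J$ are constants and $g=1$. Let $\Pi=\sum_J\mu_JE_J$ there. Since $E_J\phi=\phi$ for $s\notin J$,
$$\sum_JE_J\,\partial_\delta\mu_J=\sum_{J\ni s}\mu_JE_J\phi-\rho_s\phi=\Pi\phi-\phi.$$
Differentiating (1) gives
$$\partial_\delta g\big|_{\delta=0}=\phi-\psi,\qquad \psi=\Pi^{-1}\phi.\tag{3}$$

As $\varepsilon\to0$, a configuration has probability $(1+o(1))\varepsilon^{\text{total cost}}$. Thus $E_J$ converges to averaging over the cheapest configurations that agree with the current one outside $J$. Since $\|I-\Pi\|_\infty\le2\sum_t\rho_t<1$, the inverses converge too, together with their Taylor coefficients in $\rho$. From now on, $E_J$, $\Pi$ and $\psi$ denote these limits. Each value of $\psi$ is a rational function of $(\rho_t)_{t\in T}$.

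Let $\psi_{y_uy_v}$ be the average of $\psi$ over the cheapest configurations of the event defining $F_K(y_u,y_v)$. Suppose $\det F_K$ vanished for all $\varepsilon,\delta,\rho$. Differentiating its log odds ratio in $\delta$ and using (3) would show that
$$\psi_{11}-\psi_{01}-\psi_{10}+\psi_{00}\tag{4}$$
is constant in $\rho$. We show that (4) has a pole.

We will use one observation twice. If every $E_J$ keeps a set of configurations within itself, then $\psi$ on that set is determined by the restricted linear system. If also $E_J=E_{J\setminus\{t\}}$ on that set, then $\psi$ there does not depend on $\rho_t$.

### Step 6: Find the pole

Set the bits of all ports outside $T$ to $1$. Call a configuration *valid* if it satisfies every gate and its release bit, if present, is $0$. Let $\mathcal V_0$ be the set of valid configurations with $z_w=0$.

A valid configuration with $z_w=1$ has all roots in $R$ equal to $1$. Hence $x$ is the unique cheapest configuration with $z_w=1$, and $\psi_{11}=\psi(x)$. Every member of $\mathcal V_0$ is cheaper than $x$, and every invalid configuration is more expensive. Consequently each $E_J$ preserves $\mathcal V_0$ and agrees there with $E_{J\setminus\{w\}}$. So $\psi$ on $\mathcal V_0$ does not depend on $\rho_w$.

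Call $J\subseteq T$ *improving* if some member of $\mathcal V_0$ agrees with $x$ outside $J$. This requires $w\in J$. An improving $J$ sends $x$ into $\mathcal V_0$, and any other $J$ fixes $x$. Write
$$\sum_{J\text{ improving}}\mu_J=\rho_w\eta,\qquad \sum_{J\text{ improving}}\mu_J(E_J\psi)(x)=\rho_w\zeta.$$
Here $\eta$ is a polynomial, $\zeta$ is rational, and neither depends on $\rho_w$. The equation $(\Pi\psi)(x)=1$ becomes
$$\psi(x)=\frac{1-\rho_w\zeta}{1-\rho_w\eta}.\tag{5}$$

**Lemma 8.** *The polynomial $N=1-\rho_w\eta$ is irreducible, depends on every $\rho_t$ with $t\in T$, and divides the reduced denominator of $\psi(x)$.*

*Proof.* We first show that each $t\in T$ belongs to a minimal improving set.

Join each gate of $H$ to its output and inputs. This incidence graph is a tree, which we root at $w$. The *entry* of a gate is its member closest to $w$. The entry of an AND gate is its output, because the output has a directed path to $w$.

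Starting from $x$, if the entry of a gate is flipped, validity requires another member to be flipped. Flipping any one other member satisfies that gate. There is always another member in $T$, because outputs outside $T$ have at least two inputs.

Start with $w$. At each gate whose entry has been selected, select exactly one other member in $T$, choosing the member toward $t$ whenever the gate lies on the path to $t$. This is possible because vertices outside $T$ are leaves of the incidence tree. Flipping the selected set $\Delta$ gives a member of $\mathcal V_0$, and $t\in\Delta$. Any valid flip within $\Delta$ that contains $w$ is forced to contain all of $\Delta$. Thus $\Delta$ is minimal improving.

It follows that $N$ depends on every $\rho_t$. It is irreducible because it is linear in $\rho_w$ with constant coefficient $1$.

The factor $N$ cancels in (5) only if $\zeta\equiv\eta$. Take a minimal improving set $\Delta\ni s$, set the rates outside $\Delta$ to zero, and keep the others positive. The only improving pattern that can occur is $\Delta$. By minimality it leads to the configuration with all of $\Delta$ flipped. That configuration has $\phi=0$ and is fixed by every $E_J$ with $J\subseteq\Delta$, so it has $\psi=0$. At these rates, $\zeta=0$ while $\eta>0$. ∎

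### Step 7: The pole does not cancel

Suppose a port outside $T$ has bit $0$ and anchor $t$. We claim that the corresponding terms of (4) do not depend on $\rho_t$, and so cannot have the pole $N$.

For a driver this is immediate. Otherwise consider the configurations that pay no cost $\Lambda$. Every $E_J$ preserves this set. Within it, the bits of $t$ are determined by bits that are never masked, so $E_J=E_{J\setminus\{t\}}$.

Each event defining $F_K$ meets this set. To see this, start from $x$ and, in Cases II and III, change $X_a$ as required. If $t=a$, then by (W4) the parent rule is not in use and the port's extra bits are unconditioned, so they can be adjusted. The cheapest configurations of the event therefore lie in this set, which proves the claim.

**Case I.** The claim covers all three terms other than $\psi_{11}$. Hence (4) has the pole $N$.

**Case II.** Only $\psi_{01}$ remains. Its event requires $z_w=0$ and fixes otherwise only bits outside $T$. The event therefore meets $\mathcal V_0$, and its cheapest configurations lie there. So $\psi_{01}$ does not depend on $\rho_w$, and (4) again has the pole $N$.

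**Case III.** We compute $\psi_{01}-\psi_{11}$. The removable gate splits the path into a part $T_w\ni w$ and a part $T_a\ni a$. Put
$$\alpha=\prod_{t\in T_w}\rho_t,\qquad\beta=\prod_{t\in T_a}\rho_t,\qquad r=\rho_a.$$
With the bits outside $T$ fixed, the gates force each part to flip as a whole. Without release, both parts must flip together.

Let $\bar x$ be $x$ with all of $T$ flipped, let $x^\circ$ be $x$ with release bit $1$, and let $x'$ be $x^\circ$ with $T_w$ flipped. Their costs increase in the order $\bar x,x,x',x^\circ$. The values $z_w=1$ and $z_a=x_a$ force every root cost paid by $x^\circ$. It is therefore the unique cheapest configuration of its event, and $\psi_{01}=\psi(x^\circ)$.

The configuration $\bar x$ is fixed by all patterns and has $\psi(\bar x)=0$. The other transitions are as follows, using the first applicable rule and staying put if none applies.

| From | Transitions |
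|---|---|
| $x$ | to $\bar x$ if $J=T$ |
| $x^\circ$ | to $\bar x$ if $J=T$; to $x$ if $a\in J$; to $x'$ if $T_w\subseteq J$ |
| $x'$ | to $\bar x$ if $T_a\subseteq J$; to $x$ if $T_w\cup\{a\}\subseteq J$ |

The equations $\Pi\psi=\phi$ read
$$\begin{aligned}
(1-\alpha\beta)\psi(x)&=1,\\
(r-\alpha\beta)\psi(x)+(1-r)\alpha\,\psi(x')+(1-r)(1-\alpha)\psi(x^\circ)&=1,\\
\alpha(r-\beta)\psi(x)+\bigl(1-\beta-\alpha(r-\beta)\bigr)\psi(x')&=\phi(x').
\end{aligned}$$
Solving them gives
$$\psi(x^\circ)-\psi(x)=\frac{\alpha}{(1-\alpha)\bigl(1-\beta-\alpha(r-\beta)\bigr)}\left(\frac{1-\beta}{1-\alpha\beta}-\phi(x')\right).$$
This has the pole $N=1-\alpha\beta$, since $N$ does not divide $\alpha(1-\beta)$.

In all cases (4) is nonconstant. Some choice of $\varepsilon,\delta,\rho$ therefore gives $\det F_K\ne0$, and Step 3 completes the proof. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Corollary 3

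Draw $X$ from $P$, and draw the copies of each tainted $K$ from $\tilde P(x_K\mid x_{\partial K})$. By (2), the visible variables have law $\tilde P$. Every $d$-separation of $G^*$ is therefore an independence of $\tilde P$.

Conversely, take an active walk in $G^*$ for a query. It cannot visit the copies of a block disjoint from the query, because such a visit would contain an unconditioned collider.

For a tainted block $K$ meeting the query, let $Z_K$ contain its hidden vertices, its copies and its conditioned children. A vertex that flanks a maximal run of the walk in $Z_K$ is either an unconditioned child of $K$, or a parent of the adjacent vertex in the run. In both cases it is an unconditioned member of $\partial K$.

Replace each such run by $\sigma_K$, retaining any endpoint of the walk. The result is an active walk in the augmented graph of Section 3, so the query is unprotected. Apply Theorem 2(ii) to the finitely many queries. In the final assertion of the corollary, $V$ is a single tainted block, and its copies form a complete DAG. ∎

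### C.2 Proof of Corollary 4

Suppose all $d$-separations survive, and let $K$ be tainted. Any $k\in K$ and $j\in\bar K\setminus\{k\}$ are inseparable, so they are adjacent in $G$. If $i,j\in\partial K$ are nonadjacent, some set $d$-separates them in $G$. This set must avoid $K$, since otherwise $\sigma_K$ connects them. Hence $i\to k\leftarrow j$ for every $k\in K$.

Now direct all edges between each tainted block and its boundary into the block. The result is acyclic, and we have just shown that it has no new v-structure. No v-structure is lost, because a tainted vertex is adjacent to every vertex with which it shares a child. DAGs with the same skeleton and v-structures are Markov equivalent (Verma and Pearl, 1990).

Conversely, suppose such an equivalent DAG exists. Its untainted vertices form an ancestral set, whose law is unchanged by (2). Every conditional law of $X_K$ given $X_{\partial K}$ factorizes over the clique $K$. Thus $\tilde P$ factorizes according to this DAG. ∎

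### C.3 Proof of Theorem 5

Generate the vertex order by independent uniform labels in $[0,1]$, directing edges toward larger labels. Keep only the edges whose tail is incomplete, and ignore their directions. The blocks are exactly the nonempty intersections of the resulting components with $M$.

This is an inhomogeneous random graph with a bounded, irreducible, almost everywhere continuous kernel. Its operator acts on pairs $(h_M,h_O)$ by
$$(\mathcal Th)_M(t)=cf\int_0^1h_M+c(1-f)\int_t^1h_O,\qquad(\mathcal Th)_O(t)=cf\int_0^th_M.$$
For such graphs, with probability tending to one, the largest component has size $O(\log p)$ if $\|\mathcal T\|<1$ and $\Theta(p)$ if $\|\mathcal T\|>1$ (Bollobás et al., 2007, Theorems 3.1 and 3.12).

At $c=c^*(f)$, put $\omega=c\sqrt{f(1-f)}=\arccos\sqrt f$. Substitution shows that
$$h_M(t)=\cos\omega t,\qquad h_O(t)=\sqrt{\frac f{1-f}}\,\sin\omega t$$
satisfies $\mathcal Th=h$. This eigenfunction is positive almost everywhere, so Schur's test gives $\|\mathcal T\|=1$. For general $c$, the norm is $c/c^*(f)$.

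With probability tending to one, $G$ has maximum degree at most $\log p$ and $\sum_j\deg(j)^2=O(p)$. In particular, its moral graph has $O(p)$ edges and $\sum_K|\bar K|=O(p)$.

Below the threshold, each $\bar K$ lies within one component and its neighbors in $G$, so $|\bar K|=O(\log^2p)$. Conditioning on all other vertices protects every pair that is neither morally adjacent nor contained in a common closure. The number of inseparable pairs is therefore at most
$$O(p)+\sum_K|\bar K|^2=O(p\log^2p).$$

Above the threshold, every complete vertex of the largest component has an incomplete neighbor in it. By Cauchy–Schwarz, any $k$ vertices have $O(\sqrt{kp})$ neighbors. The component thus contains a block of size $\Theta(p)$. With probability tending to one this block meets $S$, and then all its pairs are inseparable. ∎

### C.4 Proof of Proposition 6

Scale each $m_j$ by its own variable $\rho_j$ and expand a minor at zero. If $|M'|<d$, Theorem 2(i) shows that the minor vanishes whenever the rates outside $M'$ are zero. Every monomial therefore involves at least $d$ variables, which gives the upper bound.

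Now let $S=M$, and apply Appendix B with only a minimizing set $M'$ incomplete. In each used block we can take $s=w$, as follows. If neither port lies in $K$, take $T=K$ and any $w\in K\cap C$. Otherwise let $u=a\in K$, and take a shortest path in $K\setminus\{v\}$ from $a$ to a vertex attached to $v$. If the path avoids $C$, it gives Case II. If it meets $C$, removing $a$ gives Case I.

With $s=w$, both $\phi$ and $\psi$ vanish on $\mathcal V_0$. Equation (5) becomes $\psi(x)=1/(1-\rho_w\eta)$.

The proof of Lemma 8 describes improving sets recursively: a vertex can be flipped if it lies in $J$ and, at each gate of which it is the entry, some other member can be flipped. This is an AND–OR formula in which each vertex of $T$ occurs exactly once. For independent events with probabilities $\theta$ and $\theta'$, AND and OR give $\theta\theta'$ and $\theta+\theta'-\theta\theta'$. By induction, the coefficient of $\prod_{t\in T}\rho_t$ in $\rho_w\eta$, and hence in $\psi(x)$, is $\pm1$.

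Each other term of (4) omits one of these variables. For small $\varepsilon$, the log odds ratio of $F_K$ therefore has a nonzero coefficient of $\delta\prod_{t\in T}\rho_t$. For suitable $\delta$ and suitable ratios between the rates, $\det F_K$ vanishes to order at most $|T|$ under a common scaling.

The determinant of the product in Step 3 thus has order at most $\sum_K|T|\le d$. It is a sum of minors of the full table, all of which are $O(\rho^d)$. So some minor has a nonzero coefficient of $\rho^d$. That coefficient is analytic in the parameters, and is therefore generically nonzero. ∎
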